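# A Pivoting Variant of Karmarkar's Algorithm with Objective-Function-Free Complexity $O(n^{2.529}\log(n\gamma/\delta))$

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a deterministic algorithm which solves a standard form linear program with $n$ variables and real data exactly, provided that some optimal solution has all its positive components in a given interval $[\delta,\gamma]$. The algorithm makes $O(n\log(n\gamma/\delta))$ pivots, each involving one ratio test and one rank-one update, and uses $O(n^{2.529}\log(n\gamma/\delta))$ arithmetic operations in total. In particular, any linear function can be minimized over a 0/1 polytope in standard form in strongly polynomial, subcubic time. The same algorithm solves the feasibility problem $Ax=b,\ x\ge0$ for arbitrary real data in $O(n^{2.529}\log(\bar\chi^*_A+n))$ operations, where $\bar\chi^*_A$ is the scaling-invariant condition number of $A$. To our knowledge, the earlier bounds for these problems are at least cubic when the number of equations is proportional to $n$.

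**Keywords:** Linear programming, Interior point method, Objective-function-free complexity, Strong polynomiality, 0/1 polytope, Linear feasibility problem.

**AMS Mathematical Subject Classification:** 90C05, 90C51, 68Q25

## 1 Introduction

This paper is concerned with the cost of solving a linear program (LP) exactly when nothing is assumed about the size of its objective function. We consider the problem

$$\min\ c^Tx\quad\text{subject to}\quad Ax=b,\ x\ge0, \tag{1}$$

together with its dual

$$\max\ b^Ty\quad\text{subject to}\quad A^Ty+s=c,\ s\ge0, \tag{2}$$

for real data $A\in\mathbb R^{m\times n}$, $b\in\mathbb R^m$ and $c\in\mathbb R^n$.

Tardos [21] and Vavasis and Ye [23] obtained running times which depend only on $A$, and their bounds were improved in [7, 9]. A strongly polynomial algorithm for general LP has recently been announced [19], but even its improved version [17] has an operation count of degree 50. It therefore remains important to know how fast, and by how simple a method, well-structured problems can be solved.

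Kitahara and Tsuchiya [15] approached this question through *objective-function-free* bounds, which depend on the feasible region alone. For (2), they proved that simple variants of the Mizuno-Todd-Ye algorithm take $O(n^{3.5}\log(\bar\chi^*_A+n)+n^2\log\zeta_{(A,c)})$ iterations, whatever $b$ is. The condition numbers are recalled in Section 2.2.

There are two basic problems of this type. The first is optimization over a 0/1 polytope in standard form. It is solvable in strongly polynomial time by the preprocessing of Frank and Tardos [11], and Chubanov [5] showed that the existence of one 0/1 optimal solution is enough. The bound of Allamigeon et al. [1] gives $O(n^{1.5}\log n)$ interior-point iterations on such a polytope. The method of Dadush, Ma, Natura and Végh [8] spends matrix multiplication time, about $n^\omega$, on each straight piece of the central path, and already the cube can have order $n$ pieces.

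The second is the feasibility problem $Ax=b,\ x\ge0$, in which $b$ is the objective function over the cone $A^Ty\ge0$. Ye [26] solved it in $O(n^{2.5}\log(\bar\chi_A+n))$ iterations. Dadush, Natura and Végh [9] solved it with $O(m)$ calls to an approximate LP solver, in $O(mn^\omega\log^2n\,\log(\bar\chi_A+n))$ operations.

The fastest of these methods pay for a full approximate solve on each order of magnitude that occurs in the objective function. When $m$ is proportional to $n$, their bounds are at least cubic for every value of $\omega$, and faster approximate solvers [4, 27] do not change this.

We show that both problems can be solved in $O(n^{2.529})$ operations times a logarithmic factor. The factor is $\log n$ for 0/1 polytopes in standard form and $\log(\bar\chi^*_A+n)$ for feasibility. More generally, it is $\log(n\gamma/\delta)$ if some optimal solution of (1) has its positive components in a given interval $[\delta,\gamma]$. If every vertex has this property, the bound is objective-function-free. In that case $\gamma$ and $\delta$ are the parameters used by Kitahara and Mizuno [14] for the simplex method, whose bound is at least linear in $\gamma/\delta$. Under the assumptions of [15], we solve (1) and (2) with $O(n\log(n\bar\chi_A\zeta_{(A,c)}))$ pivots, whether or not the region is bounded. No layers and no starting point are needed.

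The algorithm reduces Karmarkar's potential function [13] for the dual problem and deletes a variable as soon as it is certified to be smaller than $\delta$. Two observations drive the analysis. First, deletion confines the potential to a range which does not depend on the objective function. Second, if the logarithms are replaced by slightly too steep quadratics, then renewing the quadratic of a *single* coordinate gains a constant. The whole run therefore needs only $O(n\log(n\gamma/\delta))$ changes of one coordinate, and no iteration multiplies a matrix by a new dense vector.

Several ingredients are classical. Partial updating goes back to Karmarkar [13], and Anstreicher [2] charged the updates to the decrease of the potential. Van den Brand [4] also updates the gradient lazily. Our update of the objective bound follows Todd and Burrell [22] and Fraley [10]. Deleting variables is the idea of Ye's build-down scheme [24], and thresholds of the kind we use appear in [5, 14]. The delayed matrix update is the standard one for dynamic inverses [20].

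Section 2 describes the algorithm and states the main results. Section 3 analyzes the algorithm on a canonical problem. Section 4 derives lower and upper bounds for the dual optimal slacks and uses them to recover a dual solution. The main results are proved in Section 5, and Section 6 concludes. Two auxiliary lemmas are proved in the Appendix.

## 2 Linear Programming and a Pivoting Variant of Karmarkar's Algorithm

In this section we fix the setting, present the algorithm and state our results.

### 2.1 Assumptions and the canonical problem

An *operation* is an addition, subtraction, multiplication, division or comparison of real numbers. In (1) and (2) we assume that $n\ge2$, $m\ge1$ and $A$ has rank $m$. We write $e$ for the vector of ones, $e_j$ for the $j$-th unit vector and $\|\cdot\|$ for the Euclidean norm. Products, quotients and powers of vectors are componentwise. An optimal pair of (1) and (2) is *strictly complementary* if $x+s>0$.

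The algorithm works on Karmarkar's canonical problem. For a linear subspace $V\subseteq\mathbb R^n$, this is

$$\min\ c^Tx\quad\text{subject to}\quad x\in\Omega:=\{x\in V:\ e^Tx=1,\ x\ge0\}. \tag{3}$$

If $\Omega\ne\emptyset$, we denote the optimal value by $z^*$. A *dual optimal slack* is a nonnegative vector $s\in c-z^*e+V^\perp$. Such a vector satisfies

$$s^Tx=c^Tx-z^*\qquad\text{for all }x\in\Omega. \tag{4}$$

**Definition 2.1** *A nonnegative vector is $\delta$-separated if none of its components lies in the open interval $(0,\delta)$.*

### 2.2 Condition numbers

The condition number of Vavasis and Ye [23] and its scaling-invariant version are

$$\bar\chi_A=\max_B\|A_B^{-1}A\|,\qquad \bar\chi^*_A=\inf_D\bar\chi_{AD},$$

where $B$ ranges over the bases of $A$ and $D$ over the positive diagonal matrices. For $c\notin\operatorname{Im}A^T$, Kitahara and Tsuchiya [15] define $\zeta_{(A,c)}=\|c\|/\delta_{(A,c)}$. Here $\delta_{(A,c)}$ is the smallest nonzero value of $\min_y\|c_I-A_I^Ty\|$ over all index sets $I$. Note that $\zeta_{(A,c)}\ge1$.

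A nonzero vector of a subspace is *elementary* if its support is minimal. The vertices of $\Omega$ are elementary vectors of $V$. Let $\kappa_A$ be the largest ratio $|g_i/g_j|$ of two nonzero components of an elementary vector $g$ of $\ker A$ or of $\operatorname{Im}A^T$. Each such ratio is the absolute value of an entry of some matrix $A_B^{-1}A$, so $\kappa_A\le\bar\chi_A$ (see [7]).

The next lemma is a faster version of the rescaling of Dadush et al. [7]. It is proved in the Appendix.

**Lemma 2.1** *A positive diagonal matrix $D$ with $\kappa_{AD}\le(\bar\chi^*_A)^3$ can be computed in $O(n^{2.38})$ operations.*

### 2.3 Computational tools

We use three known results.

**Proposition 2.1**

*(a) For $k=\lceil n^{0.529}\rceil$, an $n\times k$ matrix can be multiplied by a $k\times n$ matrix in $O(n^{2.058})$ operations [16].*

*(b) For matrices with $O(n)$ rows and columns, products, inverses, bases of kernels and images, and solutions of linear systems can be computed in $O(n^{2.38})$ operations [6, 12].*

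*(c) An LP with two variables and $n$ inequalities can be solved in $O(n)$ operations [18].*

We also need to pass from an optimal solution to a vertex. Fast matrix multiplication was used for this purpose in [3]. The Appendix proves the following form.

**Lemma 2.2** *From an optimal solution of (1), an optimal vertex can be computed in $O(n^{2.38})$ operations.*

### 2.4 Certificates and the tableau

For $J\subseteq\{1,\dots,n\}$, we identify $\mathbb R^J$ with the vectors that vanish outside $J$. In expressions in $\mathbb R^J$, the vectors $e$ and $c$ are restricted to $J$. Put $V_J=V\cap\mathbb R^J$, and let $V_J^\perp$ be its orthogonal complement in $\mathbb R^J$.

For $z\in\mathbb R\cup\{\infty\}$, the set of *certificates* is

$$K(J,z)=\{(1-\lambda)e+t(c-ze)+q:\ \lambda\ge0,\ t\ge0,\ q\in V_J^\perp\}\subseteq\mathbb R^J,$$

where the term with $t$ is omitted if $z=\infty$. This set is a polyhedral cone translated by $e$.

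**Proposition 2.2** *Let $u\in K(J,z)$.*

*(a) If $x\in\Omega\cap\mathbb R^J$ and $c^Tx\le z$, then $u^Tx\le1$.*

*(b) If $J'\subseteq J$ and $z'\le z$, then $u_{J'}\in K(J',z')$.*

*Proof.* For (a), we have $u^Tx=1-\lambda+t(c^Tx-z)\le1$. For (b), the restriction of a vector of $V_J^\perp$ lies in $V_{J'}^\perp$. For finite $z$ we also use $c-ze=(c-z'e)-(z-z')e$. ■

Let $a\in\mathbb R^J$ be a positive vector, called the *reference vector*. Let the columns of $W$ form a basis of $V_J$. The *tableau* is the symmetric matrix

$$G=W\big(W^T\operatorname{diag}(a^2)W\big)^{-1}W^T,$$

with $G=0$ if $V_J=\{0\}$. For $w\in\mathbb R^J$, the vector $Gw$ is the unique $x\in V_J$ such that $w-a^2x\in V_J^\perp$. Hence

$$\min_{q\in V_J^\perp}\|(w-q)/a\|^2=w^TGw,\quad\text{and the minimizer satisfies }w-q=a^2Gw. \tag{5}$$

We define

$$\mathcal S=\operatorname{span}\{Ga,\,Ge,\,Gc\}\subseteq V_J,\qquad \hat u=\arg\min_{u\in K(J,z)}\big\|u/a-\tfrac32e\big\|, \tag{6}$$

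and call $\hat u$ the *target*.

**Proposition 2.3** *Let $\hat x=(\frac32a-\hat u)/a^2$.*

*(a) We have $\hat x\in\mathcal S$. Given $Ga$, $Ge$ and $Gc$, the target can be computed in $O(n)$ operations.*

*(b) We have $e^T\hat x=\hat u^T\hat x$. If $z<\infty$, then $c^T\hat x\le z\,e^T\hat x$.*

*Proof.* Put $w=\frac32a-(1-\lambda)e-t(c-ze)$. By (5), problem (6) amounts to minimizing $w^TGw$ over $\lambda,t\ge0$, and $\hat x=Gw$ at a minimizer. This is a convex quadratic problem in at most two variables whose coefficients are found in $O(n)$ operations. This proves (a).

The optimality condition of (6) is $\hat x^T(u-\hat u)\le0$ for all $u\in K(J,z)$. Taking $u=e$ and $u=2\hat u-e$ gives the equality in (b). Taking $u=\hat u+c-ze$ gives the inequality. ■

### 2.5 The algorithm

The algorithm keeps a set $J$ of surviving indices, a reference vector $a$, a certificate $u$, and the best feasible point $\bar x$ found so far, whose value is $z$.

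**Pivoting algorithm**

Let $V$, $c$ and $\delta\in(0,1]$ be given. Set $\varepsilon=\delta/(3n)$, $J=\{1,\dots,n\}$, $a=u=e$ and $z=\infty$.

1. *(Bound.)* Solve the following LP, which has at most two free variables:
$$\min\ c^Tx\quad\text{subject to}\quad x\in\mathcal S,\ \ e^Tx=1,\ \ x_j\ge\varepsilon\ \ (j\in J). \tag{7}$$
If it is feasible with value less than $z$, let $\bar x$ be an optimal vertex of (7) and set $z=c^T\bar x$.
2. *(Target.)* Compute $\hat u$ by (6). If $\frac34a_j<\hat u_j<\frac54a_j$ for all $j\in J$, stop.
3. *(Ratio test.)* Find the smallest $\theta\in[0,1]$ such that $u_j+\theta(\hat u_j-u_j)\in\{\frac34a_j,\frac54a_j\}$ for some $j\in J$. Fix one such $j$, and set $u\leftarrow u+\theta(\hat u-u)$.
4. *(Pivot.)* Set $a_j\leftarrow u_j$. If now $a_j>1/\delta$, delete $j$ from $J$ and drop the $j$-th components of $a$ and $u$.
5. If $J=\emptyset$, stop. Otherwise update $G$ and go to step 1.

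The output is $z$, together with $\bar x$ if $z<\infty$. A *pivot* is one execution of step 4.

To see the relation to Karmarkar's method, take a positive certificate with $\lambda=0$ and $t>0$. Then $u/t$ is the slack of a dual feasible solution with value $z-1/t$. Thus $u$ is a dual slack divided by its gap to $z$, and $-\sum_j\ln u_j$ is Karmarkar's potential.

### 2.6 Main results

Each of the following results is obtained by running the pivoting algorithm on suitable canonical problems.

**Theorem 2.1** *Let $0<\delta\le\gamma$ be given. Suppose that (1) has an optimal solution whose positive components lie in $[\delta,\gamma]$. Then an optimal vertex of (1) can be computed with*

$$O\big(n\log(n\gamma/\delta)\big)\ \text{pivots}\quad\text{and}\quad O\big(n^{2.529}\log(n\gamma/\delta)\big)\ \text{operations}. \tag{8}$$

*For rational input, all numbers in the computation have polynomial size.*

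With $\gamma=\delta=1$, this is a strongly polynomial $O(n^{2.529}\log n)$ bound for every problem (1) with a 0/1 optimal solution.

Another example is a Markov decision problem with $m$ states, $n$ state-action pairs and discount factor $\alpha<1$. The vertices of its standard LP have their positive components in $[1,m/(1-\alpha)]$ [25]. An optimal policy is therefore found in $O(n^{2.529}\log(n/(1-\alpha)))$ operations for arbitrary costs.

If the assumption holds for the whole feasible region and the region has a positive point, we also obtain a dual solution.

**Theorem 2.2** *Let $0<\delta\le\gamma$ be given. Suppose that the feasible region of (1) satisfies the following conditions:*

*(i) it contains a positive point;*

*(ii) the positive components of its vertices lie in $[\delta,\gamma]$;*

*(iii) in each extreme ray of its recession cone, the ratio of any two positive components is at most $\gamma/\delta$.*

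*Then for every $c$, within the bounds (8), we can compute a strictly complementary pair or detect that (1) is unbounded.*

Condition (iii) is void for a bounded region. The next result covers the setting of [15], with $\bar\chi_A$ in place of $\bar\chi_A^*$.

**Corollary 2.1** *Suppose that (2) has an optimal solution and a feasible solution with $s>0$, and that $c\notin\operatorname{Im}A^T$. Put $L=\log(n\bar\chi_A\zeta_{(A,c)})$. Then a strictly complementary pair can be computed with $O(nL)$ pivots and $O(n^{2.529}L)$ operations, without knowledge of $L$.*

The last result makes no assumption on $b$.

**Theorem 2.3** *We can compute either $x\ge0$ with $Ax=b$, or $y$ with $A^Ty\ge0$ and $b^Ty<0$, with*

$$O\big(n\log(\bar\chi^*_A+n)\big)\ \text{pivots}\quad\text{and}\quad O\big(n^{2.529}\log(\bar\chi^*_A+n)\big)\ \text{operations},$$

*without knowledge of $\bar\chi^*_A$.*

Without fast matrix multiplication, all these results hold with $n^3$ in place of $n^{2.529}$.

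## 3 Analysis of the Pivoting Algorithm

In this section we prove the following theorem, which requires nothing of $V$ and $c$.

**Theorem 3.1** *The pivoting algorithm stops after at most $41\,n\ln(2/\delta)$ pivots and $O(n^{2.529}\log(2/\delta))$ operations. If it returns $z=\infty$, then $\Omega$ has no $\delta$-separated point. Otherwise $\bar x\in\Omega$, and $c^T\bar x=z\le c^Tx$ for every $\delta$-separated $x\in\Omega$.*

### 3.1 Correctness

We begin with the invariants of the algorithm.

**Lemma 3.1** *Step 3 is well defined. The following statements hold initially and after every pivot:*

*(a) $u\in K(J,z)$;*

*(b) $0<\frac34a_j\le u_j\le\frac54a_j$ and $a_j\le1/\delta$ for all $j\in J$;*

*(c) every $\delta$-separated $x\in\Omega$ with $c^Tx\le z$ vanishes outside $J$;*

*(d) if $z<\infty$, then $\bar x\in\Omega$, $c^T\bar x=z$ and $\bar x_j\ge\varepsilon$ for all $j\in J$.*

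*Proof.* All statements hold initially. Statement (d) follows from (7), because $J$ only shrinks. Step 1 can only decrease $z$. This preserves (c), and it preserves (a) by Proposition 2.2(b).

In step 3, the point $u$ lies in the closed box $[\frac34a,\frac54a]$ and $\hat u$ does not lie in its interior. So the segment from $u$ to $\hat u$ meets the boundary of the box, and $\theta$ exists. The new $u$ lies in the box, and it lies in $K(J,z)$ by convexity.

Step 4 preserves (b) by construction, and it preserves (a) by Proposition 2.2(b). Suppose that it deletes $j$, and let $x$ be as in (c). Just before the deletion, Proposition 2.2(a) and $u>0$ give $u_jx_j\le u^Tx\le1$. Since $u_j>1/\delta$, we get $x_j<\delta$, and hence $x_j=0$. ■

The next lemma shows that the algorithm stops in step 2 only if the objective function is constant on the surviving face.

**Lemma 3.2** *If the algorithm stops in step 2, then $z<\infty$ and $c-ze\in V_J^\perp$.*

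*Proof.* Put $r=\hat u/a$, so that $\frac34<r_j<\frac54$ for $j\in J$. The vector $\hat x$ of Proposition 2.3 satisfies

$$\hat x_j=\frac{3/2-r_j}{a_j}>\frac\delta4,\qquad e^T\hat x=\hat u^T\hat x=\sum_{j\in J}r_j\left(\tfrac32-r_j\right)\le\frac{9n}{16}.$$

Therefore $x'=\hat x/e^T\hat x$ lies in $\mathcal S$ and has $x'_j>4\delta/(9n)>\varepsilon$ for all $j\in J$. Thus (7) was feasible in step 1, and $z$ is finite and at most the value of (7). On the other hand, $c^Tx'\le z$ by Proposition 2.3(b).

So $x'$ is an optimal solution of (7) with value $z$, and no inequality is tight at $x'$. It follows that $c^Tx=z$ on the affine set $\{x\in\mathcal S:e^Tx=1\}$. This set spans $\mathcal S$, so $w=c-ze$ is orthogonal to $\mathcal S$. As $Gw\in\mathcal S$, we have $w^TGw=0$. By (5), $w\in V_J^\perp$. ■

### 3.2 The number of pivots

**Lemma 3.3** *The algorithm makes at most $41\,n\ln(2/\delta)$ pivots.*

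*Proof.* Consider the potential

$$\Psi=\sum_{j\in J}\left[\ln\frac{5}{4\delta a_j}+\left(\frac{u_j}{a_j}-\frac32\right)^2\right].$$

We always have $a_j\le5/(4\delta)$, even just before a deletion. So every term is nonnegative. Initially

$$\Psi=n\left(\ln\frac5{4\delta}+\frac14\right)\le n\ln\frac2\delta .$$

Steps 1 and 2 do not change $\Psi$. For fixed $J$ and $a$, the potential is convex in $u$, and $\hat u$ minimizes it over $K(J,z)$. Since $u\in K(J,z)$, step 3 does not increase $\Psi$.

In step 4, let $r=u_j/a_j\in\{\frac34,\frac54\}$ be the ratio before the change. Setting $a_j\leftarrow u_j$ decreases $\Psi$ by

$$\ln r+\left(r-\tfrac32\right)^2-\tfrac14=\begin{cases}\frac5{16}-\ln\frac43>0.0248,& r=\frac34,\\[2pt] \ln\frac54-\frac3{16}>0.0356,& r=\frac54.\end{cases}$$

A deletion removes a nonnegative term. Hence every pivot decreases $\Psi$ by more than $1/41$. ■

The argument applies also when $\theta=0$, so ties need no special treatment.

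### 3.3 The cost of a pivot

We store $G$ as an $n\times n$ matrix whose rows and columns outside $J$ are zero.

**Lemma 3.4** *After $O(n^{2.38})$ operations of initialization, an iteration costs $O(n^{1.529})$ operations on average.*

*Proof.* The first tableau is the orthogonal projection onto $V$, which is computed by Proposition 2.1(b). Consider a pivot on $j$, and let $g=Ge_j$. We claim that the new tableau has the form

$$G'=G-\beta gg^T. \tag{9}$$

Suppose that $j$ is not deleted and $a_j^2$ changes by $\Delta$. The Sherman-Morrison formula gives (9) with $\beta=\Delta/(1+\Delta g_j)$. The denominator is a ratio of determinants of two positive definite matrices, so it is positive.

Suppose that $j$ is deleted. If $g_j=0$, then row $j$ of $W$ is zero, the subspace $V_J$ is unchanged, and we take $\beta=0$. Otherwise we take $\beta=1/g_j$. For any $w$, put $\tau=g^Tw/g_j$ and $x=G(w-\tau e_j)$. Then $x\in V_J$ and $x_j=0$. Moreover, $w-\tau e_j-a^2x$ is orthogonal to $V_J$, so $w-a^2x$ is orthogonal to $V_{J\setminus\{j\}}$. These properties characterize $G'w$, and (9) follows.

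Once $g$ is known, (9) updates $Ge$ and $Gc$ in $O(n)$ operations. The same holds for $Ga$, because $a$ changes only in position $j$ and $G'e_j=(1-\beta g_j)g$. Given these three vectors, steps 1 to 4 cost $O(n)$ operations by Propositions 2.1(c) and 2.3(a). Thus an iteration needs only one column of the tableau.

Let $k=\lceil n^{0.529}\rceil$. We keep the tableau in the form

$$G=G_0-\sum_{l=1}^p\beta_l\,g^l(g^l)^T,\qquad p\le k,$$

with $G_0$ stored explicitly. A column is then obtained in $O(nk)$ operations. When $p$ reaches $k$, we absorb the sum into $G_0$. By Proposition 2.1(a), this takes $O(n^{2.058})$ operations once in $k$ pivots. The average cost is $O(nk+n^{2.058}/k)=O(n^{1.529})$. ■

Applying (9) directly costs $O(n^2)$ operations per pivot. This gives the cubic bounds mentioned at the end of Section 2.6.

**Lemma 3.5** *For rational input, the numbers computed by the algorithm have polynomial size.*

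*Proof.* Each $a_j$ is a product of at most $41\,n\ln(2/\delta)$ factors $\frac34$ and $\frac54$. The tableau is obtained from $V$, $J$ and $a$ by a matrix inversion, so it has polynomial size. The same then holds for the vertices of (7), for $z$ and for $\hat u$.

Only $u$ accumulates information. Write $u=v/v_0$ with integers $v_i$ and $v_0$, and let $\ell$ be the bound reached by coordinate $j$ in step 3. If $\theta>0$, the new certificate is

$$\frac{(\hat u_j-\ell)\,v+(\ell v_0-v_j)\,\hat u}{\hat u_jv_0-v_j}.$$

Numerator and denominator are linear in $(v,v_0)$, with coefficients of polynomial size. So the size of $u$ grows by an additive polynomial per pivot. The matrix routines form only Schur complements, inverses and polynomially long sums of products of such numbers. ■

*Proof of Theorem 3.1.* The bounds follow from Lemmas 3.3 and 3.4. At termination, suppose that $x\in\Omega$ is $\delta$-separated and $c^Tx\le z$. By Lemma 3.1(c), $x$ vanishes outside $J$. Hence $J\ne\emptyset$, and the algorithm stopped in step 2. Lemma 3.2 gives $z<\infty$ and $c^Tx=z$. Together with Lemma 3.1(d), this proves the theorem. ■

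The following special case will be used twice.

**Corollary 3.1** *If $\Omega$ contains a point $x\ge\delta e$, then the algorithm with $c=0$ returns a positive vector of $V$.*

*Proof.* By Lemma 3.1(c), no index is deleted. By Theorem 3.1, $z<\infty$, and Lemma 3.1(d) gives $\bar x>0$. ■

## 4 Lower and Upper Bounds for the Dual Optimal Slacks

The algorithm forgets the dual constraint of each deleted variable, so it does not directly produce a dual solution. We show that the value of $z$ at the moment of a deletion reveals the size of the corresponding dual slack. After scaling by these sizes, finding a dual solution becomes a well-conditioned problem.

Throughout this section, $\Omega$ is nonempty and *all its vertices* are $\delta$-separated. One run of the algorithm divides the indices into three sets:

- $B$, the final set $J$;
- $N$, the indices deleted while $z<\infty$;
- $Z$, the indices deleted while $z=\infty$.

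For $j\in N$, let $z_j$ be the value of $z$ when $j$ is deleted, and put $h_j=z_j-z^*$. Put $h_j=0$ for $j\notin N$.

**Lemma 4.1**

*(a) The output $\bar x$ is optimal and has support $B$. Every optimal solution vanishes outside $B$.*

*(b) The set $Z$ consists exactly of the indices $j$ such that $x_j=0$ for all $x\in\Omega$.*

*(c) For $j\in N$ we have $h_j>0$, and every dual optimal slack satisfies $s_j\le h_j/\varepsilon$.*

*(d) Some dual optimal slack satisfies $s\ge h/n$.*

*Proof.* Theorem 3.1, applied to an optimal vertex, shows that $\bar x$ is optimal. By Lemma 3.1(c), all optimal vertices vanish outside $B$, and hence so do all optimal solutions. Lemma 3.1(d) gives $\bar x_B>0$. This proves (a).

For $j\in N$, let $x^j$ be the point $\bar x$ held when $j$ is deleted. It was found while $j\in J$, so

$$x^j\in\Omega,\qquad x^j_j\ge\varepsilon,\qquad c^Tx^j-z^*=h_j. \tag{10}$$

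For $j\in Z$, Lemma 3.1(c) with $z=\infty$ shows that every vertex vanishes at $j$. Together with (a) and (10), this proves (b).

By (a), the point $x^j$ is not optimal, so $h_j>0$. By (4) and (10), every dual optimal slack satisfies $\varepsilon s_j\le s^Tx^j=h_j$. This proves (c).

For (d), let $j\in N$ and let $v$ be a vertex with $v_j>0$. Lemma 3.1(c), applied just after the deletion of $j$, gives $c^Tv>z_j$. Since $v_j\le1$, we obtain

$$c^Tv-z^*\ge h_jv_j .$$

This inequality is trivial if $v_j=0$ or $j\notin N$. Averaging over all $j$ gives $(c-z^*e-h/n)^Tv\ge0$ for every vertex $v$. The vertices generate the cone $V\cap\mathbb R^n_+$, so by Farkas' lemma

$$c-z^*e-h/n\in V^\perp+\mathbb R^n_+ .$$

This is (d). ■

**Theorem 4.1** *With $O(n\log(2n/\delta))$ further pivots and $O(n^{2.529}\log(2n/\delta))$ further operations, we can compute $s\in c-z^*e+V^\perp$ with $s_B=0$ and $s_N>0$.*

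*Proof.* After the first run we know $z^*$ and $h$. By Proposition 2.1(b), we can compute a basis of the subspace

$$V'=\{(s_N/h_N,\ \tau):\ s\in\tau(c-z^*e)+V^\perp,\ s_B=0\}\subseteq\mathbb R^N\times\mathbb R .$$

Its vectors have at most $n$ components, because $B\ne\emptyset$.

The slack of Lemma 4.1(d) vanishes on $B$, by (4) applied to $\bar x$. With $\tau=1$, it gives a vector of $V'$ whose components all lie in $[1/n,1/\varepsilon]$. After normalizing the sum to one, all components are at least $\varepsilon/n^2$.

Corollary 3.1, with parameter $\varepsilon/n^2$, therefore yields a positive vector of $V'$. We divide it by its last component, read off $s_N$, and solve a linear system for $s_Z$. ■

## 5 Proofs of the Main Results

### 5.1 Problems with a separated optimal solution

*Proof of Theorem 2.1.* Let $P$ be the feasible region of (1), and put $\Lambda=2n\gamma$. Define

$$V=\{(x,x_0)\in\mathbb R^{n+1}:\ \Lambda Ax=(e^Tx+x_0)\,b\}, \tag{11}$$

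and take $(c,0)$ as the objective vector. The map $x\mapsto(x/\Lambda,\ 1-e^Tx/\Lambda)$ is a bijection from $\{x\in P:e^Tx\le\Lambda\}$ onto $\Omega$, and it divides objective values by $\Lambda$.

The optimal solution in the hypothesis has $e^Tx\le\Lambda/2$, so its image is $(\delta/\Lambda)$-separated. We run the algorithm with parameter $\delta/\Lambda$. By Theorem 3.1, it returns the image of an optimal solution of (1) within the bounds (8). Lemma 2.2 then gives an optimal vertex. The claim on sizes follows from Lemma 3.5 and the proof of Lemma 2.2. ■

### 5.2 Bounded and unbounded regions

*Proof of Theorem 2.2.* We use (11) again. Every vertex of $P$ has $e^Tx\le\Lambda/2$. So a vertex of $\{x\in P:e^Tx\le\Lambda\}$ is either a vertex of $P$ or the point where an unbounded edge of $P$ meets the hyperplane $e^Tx=\Lambda$.

A point of the second kind has the form $v+\lambda r$. Here $v$ is a vertex of $P$, $r$ spans an extreme ray and has $e^Tr=1$, and $\lambda\ge n\gamma$. By (iii), the positive components of $r$ are at least $\delta/(n\gamma)$. Hence $v+\lambda r$ is $\delta$-separated. It follows that all vertices of $\Omega$ are $(\delta/\Lambda)$-separated.

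A suitable convex combination of a vertex and a positive point of $P$ maps to a positive point of $\Omega$. So $Z=\emptyset$ by Lemma 4.1(b). Lemma 4.1(a) and Theorem 4.1 now give an optimal solution $(\bar x,\bar x_0)$ and a dual optimal slack $(s,s_0)$ whose supports partition the indices. By (11), for some $y$,

$$s=c-\Lambda A^Ty+(b^Ty-z^*)e,\qquad s_0=b^Ty-z^* .$$

If $\bar x_0>0$, then $s_0=0$, and $(\Lambda\bar x,\Lambda y,s)$ is a strictly complementary pair for (1) and (2).

If $\bar x_0=0$, then every optimal solution of the canonical problem has $x_0=0$. An optimal vertex of (1) would give one with $x_0\ge1/2$. So (1) has no optimal vertex, and it is unbounded. ■

*Proof of Corollary 2.1.* Choose $d$ with $Ad=b$. Then (2) is equivalent to the standard form problem

$$\min\ d^Ts\quad\text{subject to}\quad s\in c+\operatorname{Im}A^T,\ s\ge0,$$

whose dual slacks are the feasible solutions of (1).

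A vertex has the form $s=c-A^TA_B^{-T}c_B$ for a basis $B$, so $\|s\|\le(1+\bar\chi_A)\|c\|$. If $s_j>0$, put $I=B\cup\{j\}$. The system $A_I^Ty=c_I$ is inconsistent, and its residual at the vertex has norm $s_j$. Hence $s_j\ge\|c\|/\zeta_{(A,c)}$. The extreme rays are elementary vectors of $\operatorname{Im}A^T$, so their ratios are at most $\bar\chi_A$.

Consequently Theorem 2.2 applies with $\gamma=\Theta\|c\|_\infty$ and $\delta=\|c\|_\infty/\Theta$ whenever $\Theta\ge2n\bar\chi_A\zeta_{(A,c)}$.

As in [23], we try $\Theta=2n,(2n)^2,(2n)^4,\dots$. We abandon a trial if one of its steps is undefined or if it does not return a strictly complementary pair. The bounds of Theorem 3.1 hold for every input, so each trial costs $O(n\log\Theta)$ pivots and $O(n^{2.529}\log\Theta)$ operations. The costs form a geometric series, and the last trial has $\log\Theta=O(L)$. ■

### 5.3 The linear feasibility problem

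*Proof of Theorem 2.3.* Positive scaling of the columns does not change the problem. By Lemma 2.1, we may therefore assume that $\kappa_A\le(\bar\chi_A^*)^3$. Suppose first that a number $\Theta\ge\kappa_A$ is known.

Choose $d$ with $Ad=b$. We run the algorithm on $V=\operatorname{Im}A^T$ with objective vector $d$ and parameter $1/(n\Theta)$. The vertices of $\Omega$ are elementary vectors with sum one, so they are $1/(n\Theta)$-separated. There are three cases.

- If $z<0$, write $\bar x=A^Ty$. Then $A^Ty\ge0$ and $b^Ty=d^T\bar x<0$, and we are done.
- If $0\le z<\infty$, Theorem 4.1 gives $s\in d-ze+\ker A$ which is nonnegative outside $Z$. We put $x'=s+ze$.
- If $z=\infty$, then $\Omega$ has no vertex and is empty. We put $Z=\{1,\dots,n\}$ and $x'=d$.

In the last two cases, $Ax'=b$ and $x'$ is nonnegative outside $Z$. If $Z=\emptyset$, we are done.

Otherwise, recall that $Z$ is the set of indices at which all nonnegative vectors of $\operatorname{Im}A^T$ vanish. By strict complementarity for a pair of orthogonal subspaces, $\ker A$ contains a nonnegative vector with support $Z$. Hence, for each $j\in Z$, the polytope

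$$\{w\in\ker A\cap\mathbb R^Z:\ e^Tw=1,\ w\ge0\}$$

has a vertex with $w_j>0$. This vertex is an elementary vector of $\ker A$, so $w_j\ge1/(n\Theta)$. The average of these $|Z|$ vertices is at least $1/(n^2\Theta)$ on all of $Z$.

Corollary 3.1 now yields $w\in\ker A\cap\mathbb R^Z$ with $w_Z>0$. For $\lambda=\max_{j\in Z}|x'_j|/w_j$, the vector $x'+\lambda w$ is a nonnegative solution of $Ax=b$.

We have used at most three runs, with $O(n\log(n\Theta))$ pivots in total. Both kinds of output can be checked in $O(n^2)$ operations. So $\Theta$ can be found by repeated squaring, as in the proof of Corollary 2.1. ■

## 6 Conclusion

We have shown that an LP is solved exactly by $O(n\log(n\gamma/\delta))$ rank-one pivots if some optimal solution has its positive components in a given interval $[\delta,\gamma]$. This gives a subcubic strongly polynomial algorithm for 0/1 polytopes in standard form. For linear feasibility, it gives the bound $O(n^{2.529}\log(\bar\chi_A^*+n))$.

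For optimization, our bounds depend on the scale of one side of the primal-dual pair. They do not give a subcubic bound in terms of $A$ alone when both $b$ and $c$ are arbitrary, and we leave this open. Another question is whether the exponent $2.529$ can be lowered to $\omega$.

## A Proofs of Lemmas 2.1 and 2.2

*Proof of Lemma 2.1.* Choose a basis $B$ and compute $T=A_B^{-1}A$, with rows indexed by $B$. Form the bipartite graph on $\{1,\dots,n\}$ in which $i\in B$ and $j\notin B$ are adjacent if $T_{ij}\ne0$. Both $\ker A$ and $\operatorname{Im}A^T$ are direct sums over the components of this graph. So each elementary vector is supported in one component.

Take a breadth-first search tree in each component. Scaling $A$ by $D=\operatorname{diag}(d)$ replaces $T_{ij}$ by $T_{ij}d_j/d_i$. We can therefore choose $D$ so that all entries on tree edges become $\pm1$. All of this takes $O(n^{2.38})$ operations. Put $A'=AD$.

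Let $r$ be a root and let $j\ne r$ lie in its component. The tree path from $r$ to $j$ is a shortest path, so it has no chords. Consider the vectors $g\in\ker A'$ which vanish at the nonbasic indices off the path and at the basic indices interior to the path.

Each interior basic index gives an equation $g_p=\pm g_q$ between its two neighbors on the path. So these vectors form a one-dimensional space, and a nonzero one is elementary. A basic endpoint has exactly one neighbor on the path, and $g$ has the same absolute value at both. Thus $|g_r|=|g_j|\ne0$.

Now let $F=\operatorname{diag}(f)$ be any positive diagonal matrix, and put $\chi=\bar\chi_{A'F}$. The vector $g/f$ is elementary in $\ker(A'F)$, so $1/\chi\le f_j/f_r\le\chi$. Hence $f_i/f_j\le\chi^2$ for all $i$ and $j$ in the same component.

Each elementary vector of $\ker A'$ or $\operatorname{Im}A'^T$ arises from one for $A'F$ by multiplying or dividing by $f$. Therefore $\kappa_{A'}\le\chi^2\kappa_{A'F}\le\chi^3$. Taking the infimum over $F$ completes the proof. ■

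*Proof of Lemma 2.2.* Let $x$ be optimal. By complementary slackness, every feasible point supported in $\operatorname{supp}x$ is optimal. Let the $k$ columns of $W$ be a basis of the vectors of $\ker A$ supported in $\operatorname{supp}x$. If $k=0$, then $x$ is a vertex.

Otherwise it suffices to find a nonnegative $x'\in x+\operatorname{Im}W$ and a set $I$ of $k$ indices such that $x'_I=0$ and the row submatrix $W_I$ is nonsingular. Indeed, no nonzero vector of $\ker A$ is then supported in $\operatorname{supp}x'$, so $x'$ is a vertex.

We solve this task recursively, for any $x\ge0$ and any $W$ with independent columns. If $k=1$, we choose the sign of the column so that it has a negative entry and perform a ratio test.

If $k>1$, we split $W=[W^1\ W^2]$ into halves. We first solve the task for $(x,W^1)$, obtaining $x^1$ and $I_1$. The matrix

$$\widetilde W=W^2-W^1(W^1_{I_1})^{-1}W^2_{I_1}$$

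has independent columns and vanishes in the rows $I_1$. Solving the task for $(x^1,\widetilde W)$ gives $x'$ and $I_2$, and we take $I=I_1\cup I_2$.

The cost satisfies $C(k)\le C(\lfloor k/2\rfloor)+C(\lceil k/2\rceil)+O(nk^{1.38})$, so it is $O(n^{2.38})$. Every intermediate point and matrix is a Schur complement of $[\,W\ x\,]$, padded with zero rows. Hence all numbers have polynomial size for rational input. ■
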